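# Robust without Tomography: Projecting Attacked Quantum Data onto Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum classifier for product-encoded data can be defended by reconstructing its input and replacing it with a nearby legitimate state. The number of copies this consumes grows with the number of qubits $n$. We ask whether the replacement can be made without the reconstruction. For the usual real-amplitude encodings it cannot: every channel needs $\Omega(n)$ copies. For the larger set of all pure product states it can. We give an efficient channel that turns $N$ copies of an unknown state, at infidelity $\delta$ from the product states, into $k$ copies of its closest product state with total infidelity $O(k\delta/N)$. This rate is optimal and depends on neither $n$ nor the local dimension. It holds under a gap condition that is automatic for $\delta<1/3$. Consequently, a constant-factor overhead in copies makes any quantum classifier nearly as robust against arbitrary small perturbations as it was against single-qudit rotations.

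## I. Introduction

Many quantum classifiers receive their data as product states, with one qubit per pixel. An adversary who intercepts these states may entangle or mix them, and so has exponentially many directions of attack that correspond to no image.

Liao, Convy, Huggins and Whaley [1] proposed a defense against such attacks. It performs tomography on each qubit, fits an encoded image to the result, and classifies the fitted state. They bound the resulting unconstrained robustness from below by a quantity of order $\varepsilon_{in}^2/n$, where $\varepsilon_{in}$ is the robustness against attacks within the data manifold. They use single-qubit marginals because the closest product state appeared intractable, and they leave the number of copies uncounted.

The closest product state can now be learned efficiently [2, 3], but any learner needs at least linearly many copies in $n$. A classifier may need only a few copies, and it has no use for a classical description of them. We therefore ask: *can attacked data be returned to the set of legitimate states without being learned?*

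The answer depends on the target set. Removing just $n$ local phases, so as to restore a real-amplitude encoding, takes $\Omega(n)$ copies. Removing all entanglement and mixedness takes a number of copies independent of $n$, and we determine the optimal rate up to a constant.

Section II gives definitions and reviews earlier work. Section III contains the obstructions. Section IV presents the projection channel and its consequence for robustness, and Section V compares the results. Proofs are in the appendices.

## II. Background

### A. Encoded Data and Attacks

Let $\mathcal X$ be the density matrices on $\mathcal H=(\mathbb C^d)^{\otimes n}$, with $d\ge2$, and let $\mathcal P$ be the pure product states. We write $\chi=|\chi\rangle\langle\chi|$. For qubits, the *encoded states* of [1] are

$$\bigotimes_{i=1}^n|\phi(x_i)\rangle,\qquad |\phi(x)\rangle=\cos x|0\rangle+\sin x|1\rangle,\quad x_i\in[0,\pi/2].\tag{1}$$

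Their qudit versions also lie in $\mathcal P$. The data manifold $\mathcal S$ is a set of encoded states.

A *$k$-copy classifier* $h$ is a POVM on $\mathcal H^{\otimes k}$ whose outcomes are labels. An attack replaces every copy of $\rho\in\mathcal S$ by an independent copy of some $\sigma$.

**Definition 1.** Let $\rho$ have label $l$. The unconstrained robustness at confidence $p$ is

$$\varepsilon^p_{unc}(h,\rho)=\inf\{\|\sigma-\rho\|_1:\ \sigma\in\mathcal X,\ \Pr[h(\sigma^{\otimes k})=l]<p\},$$

with $\inf\emptyset=2$. Restricting $\sigma$ to $\mathcal P$ defines $\varepsilon^p_{prod}$, and restricting it to $\mathcal S$ defines $\varepsilon^p_{in}$.

Thus $\varepsilon_{prod}$ is the robustness against single-qudit rotations, and $\varepsilon_{unc}\le\varepsilon_{prod}\le\varepsilon_{in}$.

The first inequality can be far from tight. Let $\rho=|0^n\rangle\langle0^n|$ and $n>2k\ge6$. Let $h$ measure every qubit and return $l$ if it sees at most $2k$ ones. Markov's inequality gives $\varepsilon^{0.8}_{prod}\ge1$. The state $\sqrt{1-3/k}\,|0^n\rangle+\sqrt{3/k}\,|1^n\rangle$ shows that $\varepsilon^{0.8}_{unc}=O(k^{-1/2})$.

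### B. The Closest Product State

Put $F=F(\sigma)=\max_{\chi\in\mathcal P}\operatorname{tr}\sigma\chi$ and $\delta=1-F$.

**Definition 2.** The state $\sigma$ has *gap* $g>0$ if a maximizer $\chi_\sigma$ satisfies

$$\operatorname{tr}\sigma\chi'\le F-g\,(1-\operatorname{tr}\chi_\sigma\chi')\qquad\text{for all }\chi'\in\mathcal P.\tag{2}$$

In that case $\chi_\sigma$ is unique and $F\ge g$. For $n=1$, the largest such $g$ is the difference between the two largest eigenvalues of $\sigma$.

### C. The Product Test

Let $\Pi_M$ project $\mathcal H^{\otimes M}$ onto

$$\mathcal V_M=\bigotimes_{i=1}^n\mathrm{Sym}^M(\mathbb C^d).$$

To *test* $M$ copies means to apply the projective measurement $\{\Pi_M,1-\Pi_M\}$, the multi-copy form of the product test [3, 4]. We require that a failure not reveal which sites were responsible.

The test takes $\mathrm{poly}(n,M,\log d)$ gates. As in [5], permute the copies of each site under the control of a uniform superposition. Then measure the single bit that says whether all controls are still uniform, and undo the permutations.

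### D. Related Work

Fawzi, Fawzi and Fawzi [6] showed that exact nearest-point projection onto a data manifold loses at most a factor of two in robustness.

Bakshi et al. [2] learn an $\eta$-optimal product state of $n$ qubits from $O(n/\eta)$ copies when $F>5/6+\eta$. Arulandu et al. [7] give trace-distance guarantees using single-qubit measurements. Bao, Helsen and Nguyen [3] handle every $F$ with $\tilde O((nd)^2)\,2^{\mathrm{poly}(1/\eta)}$ copies. They also show that the *number* $F$ can be estimated with a copy count independent of $n$ and $d$. We obtain the optimizing *state* with such a copy count.

For $n=1$ our task is purity amplification, for which dimension-free protocols and optimal rates are known [8–10]. Purity amplification returns the top eigenvector, so it does not undo a pure entangling attack such as the example above. We know of no earlier dimension-free protocol for projecting onto $\mathcal P$.

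## III. Problems with Restoring the Encoded State

A defense that passes through a classical description damages even clean product inputs, unless $N$ is at least of order $nd$. This is the standard state-estimation bound [11], applied at every site.

**Proposition 1.** *For every measure-and-prepare channel $\Lambda$ from $N$ copies to one, some $\chi\in\mathcal P$ has*

$$\operatorname{tr}[\chi\,\Lambda(\chi^{\otimes N})]\le\Big(\frac{N+1}{N+d}\Big)^n .$$

When the target is the encoding (1), coherent processing does not remove the dependence on $n$.

**Theorem 1.** *There is an absolute $c>0$ with the following property. Let $0<\delta\le1$, and let $\Lambda$ be any channel from $N$ copies of $n$ qubits to one copy. Then some $\sigma\in\mathcal P$ has a unique closest encoded state $\rho$, with $1-\operatorname{tr}\rho\sigma\le\delta$, such that*

$$1-\operatorname{tr}[\rho\,\Lambda(\sigma^{\otimes N})]\ge c\min\{\delta,\ n/N\}.$$

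Both proofs are in Appendix A. Doing nothing gives error at most $\delta$. Hence, for $N\le n/\delta$, no channel beats doing nothing by more than a constant factor in the worst case.

The reason is that taking a real part is not holomorphic, and this defect is paid once per qubit. This suggests projecting onto the complex manifold $\mathcal P$ instead.

## IV. Projection onto Product States

### A. Stability of the Projection

**Proposition 2.** *If $F>2/3$, then $\sigma$ has gap $F-\sqrt{2F(1-F)}$. In particular, if $\rho\in\mathcal P$ and $r=\|\sigma-\rho\|_1\le1/2$, then $\sigma$ has gap $1/8$ and*

$$\|\chi_\sigma-\rho\|_1\le r\min\{2,\ 1+2\sqrt r\}.$$

The proof is in Appendix B. The threshold $2/3$, and the decomposition by Hamming weight behind it, come from the local-to-global analysis in [2, Sec. 4].

### B. An Optimal Projection Channel

Our main result is the following.

**Theorem 2.** *For $0<g\le1/2$ there are $K=\mathrm{poly}(1/g)$ and $N_0=\exp(\mathrm{poly}(1/g))$ with the following property. For all $n,d,k$ and $N\ge\max\{N_0,Kk\}$, there is a channel $\Lambda$ from $N$ copies to $k$ copies such that every $\sigma$ with gap $g$ satisfies*

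$$1-\operatorname{tr}\big[\chi_\sigma^{\otimes k}\,\Lambda(\sigma^{\otimes N})\big]\le K\,\frac kN\,\big(1-F(\sigma)\big).$$

*The channel uses $\mathrm{poly}(n,N,\log d)$ gates.*

The input may be mixed and entangled, and $F$ may be small. Product inputs are returned exactly. The dependence on $k$, $N$ and $\delta$ cannot be improved.

**Theorem 3.** *Let $k\le N$ and $0<\delta\le1/4$. For every channel $\Lambda$ from $N$ copies to $k$ copies, some $\sigma$ with $F(\sigma)=1-\delta$ has*

$$1-\operatorname{tr}\big[\chi_\sigma^{\otimes k}\,\Lambda(\sigma^{\otimes N})\big]\ge \frac{k\delta}{32N}.$$

These theorems are proved in Appendices E and F. To describe the channel, take a small absolute constant $c$ and set

$$\beta=cg,\qquad\lambda=\beta^2,\qquad M_0=\lceil10\lambda^{-2}\ln N\rceil,\qquad s=\lambda^2/120 .$$

Let $M_*=\mathrm{poly}(1/g)$ be sufficiently large.

1. **Seed.** Choose $l$ uniformly from $\{1,\dots,M_*\}$. Test $\lceil g^{-M_*}\ln(2/s^2)\rceil$ blocks of $l$ fresh copies. A *seed* is one copy from the first block that passes.
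2. **Load.** Test $\lceil\sqrt N\rceil+1$ blocks of $M_0$ independent seeds. The first block that passes becomes the *memory*.
3. **Stream.** For $t=0,\dots,T-1$, where $T=\lfloor N/2\rfloor$, append a fresh copy of $\sigma$ to the $M$ memory copies and test all $M+1$. If the test passes and $M+1\le M_0+\beta(t+1)$, keep the appended copy with probability $\beta$. In every other case discard it.
4. **Output.** Return $k$ memory copies. If $M<k$, return $k$ fresh copies.

If no block passes in step 1 or 2, use a fixed state of $\mathcal H$ or $\mathcal V_{M_0}$, respectively. Since $\Pi_{M+1}\le\Pi_M\otimes1$, the memory stays in $\mathcal V_M$ even after a failed test, so step 3 never restarts.

Two lemmas drive the analysis. The first shows that the seeds find the global maximum.

**Lemma 1.** *Let $\tau$ be the one-copy marginal of a state on $\mathcal V_M$, and let $A$ be Hermitian with $\|A\|_1\le2$. Then, with an absolute implied constant,*

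$$\operatorname{tr}A\tau\le\max\Big\{0,\ \max_{\chi\in\mathcal P}\operatorname{tr}A\chi\Big\}+O(M^{-1/21}).$$

This is a de Finetti bound that is uniform in both $n$ and $d$. Jeronimo, Wu and Xu [12] prove dimension-free bipartite bounds, also from optimality conditions at a maximizer. Reference [3] proves a related uniform bound on $\operatorname{tr}\Pi_M\sigma^{\otimes M}$.

The second lemma shows that streaming corrects the memory, much as in Oja's rule for principal components [13]. For the analysis, choose local bases in which $|\chi_\sigma\rangle=|0^n\rangle$. Let $\mathcal N$ count the memory qudits that are not in $|0\rangle$, and put $W=e^{\lambda\mathcal N}-1$.

**Lemma 2.** *Let $\sigma$ have gap $g$, and let the memory state on $\mathcal V_M$ be supported on $\mathcal N+1\le\lambda M$. The change $\Delta$ in $\langle W\rangle$ during one streaming step satisfies*

$$\Delta\le\frac{g}{4(M+1)}\big(\delta-\langle W\rangle\big).$$

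The proofs are in Appendices C and D. For fixed $g$, the memory therefore grows to $\Theta(N)$ copies while holding only $O(\delta)$ wrong qudits in total, apart from a negligible escape probability.

### C. Robustness of the Defended Classifier

**Corollary 1.** *For every $k$-copy classifier $h$ and $0<\eta<1$, there is a classifier $\tilde h=h\circ\Lambda$ on $O(k/\eta^2)$ copies that has the same label distribution as $h$ on all of $\mathcal P$. For every $\rho\in\mathcal S$ and $p$, writing $\varepsilon=\varepsilon^p_{prod}(h,\rho)$,*

$$\varepsilon^{p-\eta}_{unc}(\tilde h,\rho)\ge\min\Big\{\frac12,\ \frac{\varepsilon}{\min\{2,\,1+2\sqrt\varepsilon\}}\Big\}.$$

*Proof.* Apply Theorem 2 with $g=1/8$ and $N\ge\max\{N_0,Kk/\eta^2\}$. Suppose $\|\sigma-\rho\|_1$ is smaller than the right side. Proposition 2 gives $\|\chi_\sigma-\rho\|_1<\varepsilon$, so $h$ labels $\chi_\sigma^{\otimes k}$ correctly with probability at least $p$. The state $\Lambda(\sigma^{\otimes N})$ has infidelity at most $\eta^2$ with $\chi_\sigma^{\otimes k}$, so this probability changes by at most $\eta$. ∎

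For small $\varepsilon$ the guaranteed radius is $(1-O(\sqrt\varepsilon))\,\varepsilon$. No classifier that agrees with $h$ on $\mathcal P$ has $\varepsilon^p_{unc}>\varepsilon$.

If linearly many copies are available, $h$ may itself be the tomographic defense of [1]. On product inputs, tomography to accuracy $\varepsilon_{in}/10$ and the triangle inequality give $\varepsilon_{prod}\ge2\varepsilon_{in}/5$. Corollary 1 then gives $\varepsilon_{unc}\ge\varepsilon_{in}/5$, in place of order $\varepsilon_{in}^2/n$. In this many-copy regime the learner of [2] also gives a constant ratio.

## V. Discussion

The table compares the worst-case infidelity of a single output copy. Inputs are within infidelity $\delta\le1/4$ of the target set, and $N$ exceeds an absolute constant.

| Target set | Processing | Infidelity |
|---|---|---|
| Encoded states (1) | any channel | $\Omega(\min\{\delta,n/N\})$ |
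| Product states | measure and prepare | $\Omega(\min\{1,nd/N\})$ |
| Product states | best channel | $\Theta(\delta/N)$ |

Entangling and mixing attacks can thus be removed at a cost independent of the size of the data, with no knowledge of the classifier. What remains is robustness against single-qudit rotations. By Theorem 1, a receiver with $o(n)$ copies cannot in general strip the resulting phases, so the classifier itself should tolerate them.

Our results concern attacks that act independently and identically on the copies. The constants are far from practical, and the tests are assumed noiseless. We do not know whether $N_0$ can be made polynomial in $1/g$.

## References

[1] H. Liao, I. Convy, W. J. Huggins, K. B. Whaley, *Robust in practice: adversarial attacks on quantum machine learning*, arXiv:2010.08544.

[2] A. Bakshi et al., *Learning the closest product state*, arXiv:2411.04283.

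[3] Z. Bao, J. Helsen, T. Nguyen, *Fully tolerant product state testing and closest product state learning*, arXiv:2610.01979.

[4] A. W. Harrow, A. Montanaro, J. ACM 60, 3 (2013).

[5] A. Barenco et al., SIAM J. Comput. 26, 1541 (1997).

[6] A. Fawzi, H. Fawzi, O. Fawzi, *Adversarial vulnerability for any classifier*, NeurIPS (2018).

[7] A. Arulandu, I. Diakonikolas, D. Kane, J. Li, arXiv:2510.08472.

[8] J. I. Cirac, A. K. Ekert, C. Macchiavello, Phys. Rev. Lett. 82, 4344 (1999).

[9] A. M. Childs et al., *Streaming quantum state purification*, arXiv:2309.16387.

[10] Z. Li, E. Theil, A. W. Harrow, I. Chuang, arXiv:2605.21570.

[11] S. Massar, S. Popescu, Phys. Rev. Lett. 74, 1259 (1995); D. Bruß, C. Macchiavello, Phys. Lett. A 253, 249 (1999).

[12] F. G. Jeronimo, P. Wu, H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, arXiv:2608.02590.

[13] E. Oja, J. Math. Biol. 15, 267 (1982).

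[14] R. König, R. Renner, C. Schaffner, IEEE Trans. Inf. Theory 55, 4337 (2009).

[15] P. T. Nam, M. Napiórkowski, J. P. Solovej, J. Funct. Anal. 270, 4340 (2016).

[16] I. Marvian, Nat. Commun. 11, 25 (2020).

## Appendix A: Proofs of Proposition 1 and Theorem 1

Throughout the appendices, $O(\cdot)$ hides absolute constants.

*Proof of Proposition 1.* For independent Haar-random factors, $\mathbb E\chi^{\otimes M}=\Pi_M/\dim\mathcal V_M$. A POVM $\{E_o\}$ with prepared states $\tau_o$ therefore has average fidelity

$$\frac{\sum_o\operatorname{tr}[(E_o\otimes\tau_o)\Pi_{N+1}]}{\dim\mathcal V_{N+1}}\le\frac{\dim\mathcal V_N}{\dim\mathcal V_{N+1}}=\Big(\frac{N+1}{N+d}\Big)^n,$$

where we used $\Pi_{N+1}\le\Pi_N\otimes1$. ∎

*Proof of Theorem 1.* Extend $\phi$ holomorphically to $z=x+iy$, so that

$$|\phi(z)\rangle=\cosh y\,|\phi(x)\rangle+i\sinh y\,|\phi'(x)\rangle.$$

Let $\sigma_z$ be the corresponding normalized state. Its unique closest real state is $\phi(x)$, at infidelity $\sinh^2y/\cosh2y\le y^2$.

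**One qubit.** Let $z$ be uniform on the circle of radius $t\le c_0/\sqrt N$ about $z_0=\pi/4$. Let $V$ be a Stinespring isometry of a channel from $N$ qubits to one. Define the environment vectors

$$e(z)=\langle\phi'(x)|V|\phi(z)\rangle^{\otimes N},\qquad f(z)=\langle\phi(x)|V|\phi(z)\rangle^{\otimes N}.$$

Since $\partial e/\partial\bar z=-f/2$, Green's theorem gives

$$\oint e\,dz=-i\iint f\,dx\,dy.\tag{A1}$$

On the disc,

$$\big\||\phi(z)\rangle^{\otimes N}-|\phi(z_0)\rangle^{\otimes N}\big\|^2=\cosh^N2y+1-2\operatorname{Re}\cos^N(z-z_0)=O(c_0^2).$$

For small $c_0$, both $e$ and $f$ therefore stay within $1/10$ of their values at $z_0$, and $\|\phi(z)\|^{2N}\le2$. Also $\|e(z_0)\|^2+\|f(z_0)\|^2=1$.

If $\|e(z_0)\|\ge1/2$, then $\|e\|\ge2/5$ on the circle. Otherwise the right side of (A1) has norm at least $\pi t^2/2$. In both cases $\mathbb E\|e\|\ge t/4$. The average output infidelity, which equals $\mathbb E[\|e\|^2/\|\phi(z)\|^{2N}]$, is thus at least $t^2/32$.

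**Many qubits.** Draw $z_1,\dots,z_n$ independently. We use the standard multiplicativity argument [14]. The average fidelity is $\operatorname{tr}[J_\Lambda\Omega^{\otimes n}]$, where $J_\Lambda$ is the Choi operator and

$$\Omega=\mathbb E\big[(\sigma_z^{\otimes N})^{\mathsf T}\otimes\phi(x)\big]\ge0.$$

Semidefinite duality for one qubit gives $Y$ with $Y\otimes1\ge\Omega$ and $\operatorname{tr}Y\le1-t^2/32$. Then $Y^{\otimes n}\otimes1\ge\Omega^{\otimes n}$, so the average fidelity is at most $(1-t^2/32)^n$.

Take $t^2=c_0^2\min\{\delta/n,1/N\}$. Every input is within infidelity $nt^2\le\delta$ of its closest encoded state, and some input has output infidelity at least $nt^2/64$. ∎

## Appendix B: Proof of Proposition 2

Choose bases in which a maximizer is $|\chi\rangle=|0^n\rangle$. Let $R_w$ project onto the basis vectors with $w$ nonzero entries. First-order optimality gives

$$R_1\sigma|\chi\rangle=0.\tag{B1}$$

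Hence $|\psi\rangle=\sigma|\chi\rangle/\sqrt F$ is the sum of $\sqrt F|\chi\rangle$ and a vector of weight at least two, whose squared norm we call $\alpha$. The operator $\sigma-|\psi\rangle\langle\psi|$ is positive, annihilates $|\chi\rangle$, and has trace $\delta-\alpha$.

For a product state $\chi'\ne\chi$, put $p_w=\operatorname{tr}R_w\chi'$, $q=1-p_0$ and $p_{\ge2}=q-p_1$. We claim that

$$2p_0p_{\ge2}\le p_1q.$$

This is trivial if $p_0=0$. Otherwise $p_w/p_0$ is the elementary symmetric polynomial $e_w$ of $n$ nonnegative numbers, and the claim follows by summing $2e_w\le e_1e_{w-1}$ over $w\ge2$.

With $\alpha'=\alpha p_1/q\le\delta$, we obtain

$$\operatorname{tr}\sigma\chi'\le\big(\sqrt{Fp_0}+\sqrt{\alpha p_{\ge2}}\big)^2+(\delta-\alpha)q\le F-q\big[F-\delta+\alpha'-\sqrt{2F\alpha'}\big].$$

The bracket decreases in $\alpha'$ on $[0,F/2]$, and $\delta<F/2$. It is therefore at least $g=F-\sqrt{2F\delta}$.

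Now let $\|\sigma-\rho\|_1=r\le1/2$. Then $\delta\le r/2$, so $g\ge1/8$ and $1-g\le2\sqrt r$. Write $\|\chi-\rho\|_1=2\sin\theta$. By (2),

$$(1+g)\sin^2\theta\le\operatorname{tr}[(\sigma-\rho)(\chi-\rho)]\le r\sin\theta .$$

Thus $\|\chi-\rho\|_1\le2r/(1+g)\le r(2-g)$, which gives both bounds. ∎

## Appendix C: Proof of Lemma 1

**Approximate commutation.** Let $S$ swap copy $1$ with copy $M+1$. At a single site, its compression to $\mathrm{Sym}^M\otimes\mathbb C^d$ equals $P-(1-P)/M$, where $P$ projects onto $\mathrm{Sym}^{M+1}$. Taking the tensor product over sites gives

$$\|\Pi_{M+1}-\Pi_MS\Pi_M\|\le1/M.\tag{C1}$$

For $v\in\mathcal H$, let $a_v:\mathcal V_M\to\mathcal V_{M-1}$ contract one copy with $\langle v|$. These maps commute, and $\|a_v\|\le\|v\|$.

Let $\hat X$ be the compression to $\mathcal V_M$ of an operator $X$ acting on one copy. The compression of $|u\rangle\langle v|$ is $a_u^\dagger a_v$. Taking matrix elements of (C1) on the last copy gives

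$$\|[a_u,a_v^\dagger]\|\le\|u\|\|v\|/M\quad\text{on }\mathcal V_M .$$

By singular value decomposition, $[a_v,\hat X]$ and $[\hat X,\hat X']$ have norm $O(1/M)$ whenever $\|v\|$, $\|X\|_1$ and $\|X'\|_1$ are $O(1)$.

Put $\eta=M^{-1/21}$, and let $E_0$ be the top eigenvalue of $\hat A$. We may assume that $M$ is large and $E_0\ge4\eta$.

**Step 1: an approximate joint eigenvector.** Choose unit vectors $v$ and $\Psi\in\mathcal V_M$ that maximize $\langle\Psi|\hat A+\eta a_v^\dagger a_v|\Psi\rangle$. Call the maximum $E\ge E_0$, and put $G=E-\hat A-\eta a_v^\dagger a_v$. Then $G\Psi=0$.

By optimality of $v$, the number $p=\|a_v\Psi\|^2$ is the operator norm of the marginal of $\Psi$. Thus $2p\ge\langle\Psi|\hat A|\Psi\rangle\ge3\eta$.

Let $u\perp v$ be a unit vector, and put $Y=a_u^\dagger a_v$ and $y=\|Y\Psi\|$. Choose the phase of $u$ so that $\operatorname{Re}\langle Y\Psi|Y^\dagger\Psi\rangle=0$.

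Replace $v$ by $v\cos t+u\sin t$ and $\Psi$ by $\Psi+t'Y\Psi$. The expectation of $\hat A+\eta a_v^\dagger a_v-E$ is nonpositive for all real $t,t'$ and vanishes at the origin. Its quadratic part is therefore nonpositive, which implies

$$-t'^2\langle Y\Psi|G|Y\Psi\rangle+2\eta tt'y^2-\eta t^2\le0.$$

Taking $t=t'y^2$ gives

$$\eta y^4\le\langle Y\Psi|[G,Y]\Psi\rangle=O(y/M),$$

so $y=O(\eta^{20/3})$. Moreover, $\|a_ua_v\Psi\|^2\le y^2+O(1/M)$. The unit vector $\Psi'=a_v\Psi/\sqrt p$ therefore satisfies

$$\|a_u\Psi'-\langle u|v\rangle a_v\Psi'\|=O(\eta^6)\|u\|\qquad\text{for all }u\in\mathcal H.\tag{C2}$$

**Step 2: $v$ has a large value.** By (C2), the marginal of $\Psi'$ is within $O(\eta^6)$ of $p'|v\rangle\langle v|$ in operator norm, where $p'=\|a_v\Psi'\|^2$. The commutator bound gives $\|G\Psi'\|=O(1/(M\sqrt p))$, with $G$ defined by the same formula on $\mathcal V_{M-1}$. Hence $p'\langle v|A|v\rangle\ge E_0-2\eta$, and so

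$$p'\ge\eta,\qquad\langle v|A|v\rangle\ge E_0-2\eta.\tag{C3}$$

**Step 3: $v$ is nearly a product.** Fix any bipartition of the sites. Write the Schmidt decomposition $v=\sum_js_j\,x_j\otimes y_j$, with $s_1\ge s_2\ge\cdots$. Vectors in $\mathcal V_{M-1}$ are invariant under swapping one side of the cut between two copies. Therefore

$$a_{x_1\otimes y_1}a_{x_2\otimes y_2}\Psi'=a_{x_1\otimes y_2}a_{x_2\otimes y_1}\Psi' .$$

By (C2) and commutativity, $s_1s_2\|a_v^2\Psi'\|=O(\eta^6)$. On the other hand,

$$\|a_v^2\Psi'\|^2\ge\|a_v^\dagger a_v\Psi'\|^2-O(1/M)\ge p'^2-O(1/M).$$

Thus $s_2^2=O(\eta^5)$.

Next put $e=v-s_1x_1\otimes y_1$. Let $V_b$ insert $e$ on the first side of copy $1$ and the second side of copy $b$. By symmetry, $\|a_e\Psi'\|=\|V_b^\dagger\Psi'\|$ for each of the $M-1$ values of $b$.

We have $\|V_b^\dagger V_b\|\le1$, and $\|V_b^\dagger V_{b'}\|\le s_2^2$ for $b\ne b'$. Hence $\|\sum_bV_bV_b^\dagger\|\le1+(M-1)s_2^2$, and

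$$\|a_e\Psi'\|^2\le s_2^2+1/(M-1)=O(\eta^5).$$

Since $\langle e|v\rangle=1-s_1^2$, equations (C2) and (C3) give $1-s_1^2=O(\eta^2)$. Every reduced state $v_I$, for $I\subseteq[n]$, therefore has purity $1-O(\eta^2)$.

Harrow and Montanaro [4] prove that, for an absolute $c>0$ and all $n$ and $d$, every pure state satisfies

$$2^{-n}\sum_{I\subseteq[n]}\operatorname{tr}v_I^2\le1-c\,(1-F(v)).$$

So $v$ is within $O(\eta)$ of a product state in trace norm. Together with (C3), this proves the lemma. ∎

## Appendix D: Proof of Lemma 2

**A quadratic inequality.** A *mode* is a pair $\mu=(i,\alpha)$ with $1\le\alpha<d$. For a set $U$ of modes at distinct sites, let $|U\rangle$ be the basis vector with those nonzero entries. Define

$$C_{\mu\nu}=\langle\mu|\sigma|\nu\rangle,\qquad B_{\mu\nu}=\langle\{\mu,\nu\}|\sigma|0^n\rangle,$$

with $B_{\mu\nu}=0$ for modes at the same site. Then $\operatorname{tr}C\le\delta$ and $\|B\|_2^2\le2\delta$.

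Expand (2) to second order along the states $\bigotimes_i(|0\rangle+\sum_\alpha z_{i\alpha}|\alpha\rangle)$, and optimize the overall phase of $z$. This gives

$$z^\dagger(F-C)z-|\bar z^{\mathsf T}B\bar z|\ge g|z|^2.\tag{D1}$$

Let $b_\mu$ be bosonic annihilation operators, and put $\mathcal N=\sum_\mu b_\mu^\dagger b_\mu$. We claim that

$$H:=\sum_{\mu,\nu}\Big[(F-C)_{\mu\nu}b_\mu^\dagger b_\nu-\tfrac12\big(B_{\mu\nu}b_\mu^\dagger b_\nu^\dagger+\text{h.c.}\big)\Big]\ \ge\ \frac g2\mathcal N-\frac{2\delta}g.\tag{D2}$$

Bounds of this type are known [15], and we include the short argument. Put $\Gamma=F-C-g/2\ge g/2$ and $\tilde B=\Gamma^{-1/2}B(\Gamma^{-1/2})^{\mathsf T}$. The matrix $\tilde B$ is symmetric, so (D1) and the Takagi factorization give $\|\tilde B\|\le1$.

Set $\tilde b=\Gamma^{1/2}b$ and $f_\mu=\tilde b_\mu-\sum_\nu\tilde B_{\mu\nu}\tilde b_\nu^\dagger$. Normal ordering gives

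$$0\le\sum_\mu f_\mu^\dagger f_\mu\le2\Big(H-\frac g2\mathcal N\Big)+\|\Gamma^{-1/2}B\|_2^2 .$$

The last term is at most $4\delta/g$, which proves (D2).

**The change in $W$.** By linearity we may take the memory to be a unit vector $\Psi$. Write $m=M+1$ and $\Pi=\Pi_m$. Purify the new copy as

$$\xi=\sum_U|U\rangle\otimes r_U=\sum_w\xi_w,$$

where $\xi_w$ has weight $w$. Put $\Xi=\Psi\otimes\xi$.

Let $J=\mathcal N+w$ count the nonzero entries in all $m$ copies. It commutes with $\Pi$. Put $\ell(w)=1-e^{-\lambda w}$ and

$$D=e^{\lambda J}-e^{\lambda\mathcal N}=e^{\lambda J}\ell(w)\ge0.$$

The test conserves $\langle e^{\lambda J}\rangle$. If a passing copy is kept with probability $\beta'\in\{0,\beta\}$, it follows that

$$\Delta=2\operatorname{Re}\langle\Pi\Xi|D|\Xi\rangle-(2-\beta')\langle\Pi\Xi|D|\Pi\Xi\rangle .$$

Define

$$\Phi=e^{\lambda\mathcal N/2}\Psi,\qquad\Theta_w=e^{\lambda w/2}\,\Pi(\Phi\otimes\xi_w),\qquad\Theta=\sum_w\Theta_w .$$

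With $R_1$ acting on the new copy, we get

$$\Delta\le2\sum_{w\ge1}\ell(w)\operatorname{Re}\langle\Theta|\Theta_w\rangle-(2-\beta)\,\ell(1)\|R_1\Theta\|^2.\tag{D3}$$

**Bounds on $\Theta_w$.** Embed $\mathcal V_M$ and $\mathcal V_m$ in Fock space through their occupation bases $|\mathbf j\rangle$. Let $j_i$ be the number of nonzero entries at site $i$. For $|U|=w$,

$$\Pi(|\mathbf j\rangle\otimes|U\rangle)=m^{-w/2}\,\gamma_{\mathbf j,U}\prod_{\mu\in U}b_\mu^\dagger|\mathbf j\rangle,\qquad\gamma_{\mathbf j,U}=\prod_{i\text{ not in }U}\sqrt{1-j_i/m}.\tag{D4}$$

On the support of $\Phi$ we have $1-\lambda\le\gamma_{\mathbf j,U}\le1$.

The map (D4) sends basis vectors to multiples of basis vectors. The squared coefficients leading to a given output with $J$ excitations sum to at most $m^{-w}\binom Jw$. Let $Q_J$ project onto $J$ excitations. Cauchy–Schwarz gives

$$\|Q_J\Theta_w\|\le(2/m)^{w/2}\binom Jw^{1/2}\|Q_{J-w}\Phi\|\,\|\xi_w\|.\tag{D5}$$

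Put

$$\bar n=\langle\Phi|\mathcal N|\Phi\rangle,\qquad\mathcal E=(\bar n+\delta\|\Phi\|^2)/m.$$

For $w\ge1$ and $j=J-w$, we have $\|\xi_w\|^2\le\delta$ and $j+1\le\lambda m$. Also $\binom Jw\le(j+1)^w$ and $\binom Jw\le J(j+1)^{w-1}$. Summing over $J$, with Cauchy–Schwarz for the second estimate, yields

$$\begin{aligned}\|\Theta_w\|^2&\le2(2\lambda)^{w-1}\mathcal E&&(w\ge1),\\ |\langle\Theta_0|\Theta_w\rangle|&\le2(2\lambda)^{(w-2)/2}\mathcal E&&(w\ge2).\end{aligned}\tag{D6}$$

In addition $\langle\Theta_0|\Theta_1\rangle=0$, because (B1) says that $r_\emptyset\perp r_\mu$.

**The first term of (D3).** Recall that $\sqrt\lambda=\beta$ and $\ell(w)\le\lambda w$. By (D6),

$$\sum_{w\ge1}\ell(w)\operatorname{Re}\langle\Theta|\Theta_w\rangle=\lambda\|\Theta_1\|^2+2\lambda\operatorname{Re}\langle\Theta_0|\Theta_2\rangle+O(\lambda\beta\mathcal E).$$

For $w\le2$, replace each coefficient $e^{\lambda w/2}\gamma_{\mathbf j,U}$ by $1$. The resulting change in $\Theta_w$ obeys (D5) with an extra factor $O(\lambda)$, so it is absorbed in the error term. The three vectors become

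$$\Phi\otimes r_\emptyset,\qquad\frac1{\sqrt m}\sum_\mu b_\mu^\dagger\Phi\otimes r_\mu,\qquad\frac1m\sum_{U=\{\mu,\nu\}}b_\mu^\dagger b_\nu^\dagger\Phi\otimes r_U .$$

Since $\langle r_\nu|r_\mu\rangle=C_{\mu\nu}$ and $\langle r_\emptyset|r_{\{\mu,\nu\}}\rangle=B_{\mu\nu}$, the sum equals

$$\frac\lambda m\langle\Phi|F\mathcal N-H+\operatorname{tr}C|\Phi\rangle+O(\lambda\beta\mathcal E).$$

**The second term of (D3).** The operator $\Pi R_1\Pi$ is diagonal in the occupation basis, with entries

$$\sum_i\frac{j_i}m\prod_{i'\ne i}\Big(1-\frac{j_{i'}}m\Big)\in\Big[\frac Jm\Big(1-\frac Jm\Big),\ \frac Jm\Big].$$

Hence $\|R_1\Theta_0\|^2=(1+O(\lambda))F\bar n/m$, and $\|R_1\Theta_w\|^2\le w\lambda\|\Theta_w\|^2$ for $w\ge1$. By (D6),

$$\|R_1\Theta\|^2=F\bar n/m+O(\beta\mathcal E).$$

**Conclusion.** Substitute both estimates into (D3) and apply (D2). When $c$ in $\beta=cg$ is small enough,

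$$\Delta\le\frac{2\lambda}m\langle\Phi|\operatorname{tr}C-H|\Phi\rangle+O(\lambda\beta\mathcal E)\le\frac{2\lambda}m\Big[-\frac g4\bar n+\frac{4\delta}g\|\Phi\|^2\Big].$$

Finally, $\lambda\bar n\ge\langle W\rangle$, $\|\Phi\|^2=1+\langle W\rangle$ and $8\lambda/g\le g/4$. These give $\Delta\le\frac g{4m}(\delta-\langle W\rangle)$. ∎

## Appendix E: Proof of Theorem 2

Write $\chi=\chi_\sigma$. Each seed uses at most $N_1=\exp(\mathrm{poly}(1/g))$ copies. The protocol therefore uses at most

$$N_1M_0(\lceil\sqrt N\rceil+1)+T+k\le N$$

copies, provided $N\ge N_0$ and $K\ge4$. The gate count follows from Section II C.

**Seeds.** Let $\sigma'$ be the state of a seed, and put $\delta'=1-\operatorname{tr}\sigma'\chi$. We claim that

$$\delta'\le\min\{s^2,\ N_1\delta\}.\tag{E1}$$

The seed channel maps $\chi^{\otimes N_1}$ to $\chi$. Monotonicity of fidelity gives $1-\delta'\ge F^{N_1}$, which proves the second bound.

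For the first, put $Z_l=\operatorname{tr}\Pi_l\sigma^{\otimes l}\ge F^l$. Let $\tau_l$ be the one-copy marginal of a passing block of size $l$. By (C1),

$$Z_{l+1}/Z_l\le\operatorname{tr}\sigma\tau_l+1/l.$$

Since $Z_1=1$, the arithmetic–geometric mean inequality gives

$$\frac1{M_*}\sum_{l=1}^{M_*}\frac{Z_{l+1}}{Z_l}\ge F^{1+1/M_*}\ge F-\frac1{M_*}.$$

Apply Lemma 1 to $A=\sigma-g\chi$, whose maximum on $\mathcal P$ is $F-g\ge0$ by (2). It yields

$$g\,(1-\operatorname{tr}\chi\tau_l)\le F-\operatorname{tr}\sigma\tau_l+O(l^{-1/21}).$$

The infidelity averaged over $l$ is thus $O(M_*^{-1/21}/g)$. This is at most $s^2/2$ for a suitable $M_*=\mathrm{poly}(1/g)$. Since $Z_l\ge g^{M_*}$, all blocks fail with probability at most $s^2/2$. This proves (E1).

**Loading.** Put $L=\lambda M_0-1$, so that $N^{10}/2\le e^{\lambda L}\le N^{10}$. Let $\bar W=\min\{W,e^{\lambda L}-1\}$. We claim that the loaded memory satisfies

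$$\langle\bar W\rangle\le\delta N.\tag{E2}$$

In this step write $M=M_0$, $\kappa=\delta'/s\le s$ and $\sigma_\perp=(1-\chi)\sigma'(1-\chi)$. Positivity of $\sigma'$ implies

$$\sigma'\le(1+s)(\chi+\sigma_\perp/s).$$

Expand $(\chi+\sigma_\perp/s)^{\otimes M}$. A term with $l$ factors $\sigma_\perp/s$ has trace $\kappa^l$, and all its excitations lie in $l$ specified copies.

In an occupation state with $J$ excitations, they all lie in those copies with probability

$$\prod_i\binom l{j_i}\Big/\binom M{j_i}\le(l/M)^J.$$

The compression of this event to $\mathcal V_M$ is diagonal in the occupation basis. On the support of the term, $\Pi_M\bar W\Pi_M$ therefore has expectation at most $\max_Je^{\lambda J}2^{-J}\le1$ when $l\le M/2$. Its expectation is zero when $l=0$. Hence

$$\operatorname{tr}[\Pi_M\bar W\Pi_M\,\sigma'^{\otimes M}]\le(1+s)^M\big[(1+\kappa)^M-1+4^M\kappa^{M/2}\big]\le2\kappa Me^{2sM}.$$

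Here we used $e^{\lambda L}\le2^M$, $M\ge4$ and $\kappa\le4^{-4}$.

A block passes with probability at least $(1-\delta')^M\ge e^{-sM}\ge N^{-1/6}$. Thus $\langle\bar W\rangle\le2\kappa M\sqrt N$ for a passing block. Each block fails with probability at most $M\delta'$, so all blocks fail with probability at most $M\delta'e^{-N^{1/3}}$. By (E1),

$$\langle\bar W\rangle\le\delta N_1M_0\big(2\sqrt N/s+N^{10}e^{-N^{1/3}}\big).$$

This proves (E2) for $N\ge N_0$.

**Truncation.** For the analysis, project the memory onto $\mathcal N\le L$ after loading and after every streaming step, without renormalizing. Write $\langle\cdot\rangle_t$ for expectations in this truncated process after $t$ steps. Lemma 2 applies at every step, because $M\ge M_0$.

By (E2) and Lemma 2, $\langle\bar W\rangle\le2\delta N$ just before each projection. Each projection therefore removes weight $O(\delta N^{-9})$.

Dilate all operations to isometries. By the triangle inequality, the final vectors of the true and truncated processes differ in norm by $O(N\sqrt{\delta N^{-9}})$. The true output infidelity is thus at most twice the truncated expectation of $1-\chi^{\otimes k}$, plus $O(\delta N^{-7})$. It remains to bound that expectation. Below, $\lesssim$ hides factors polynomial in $1/g$.

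**Growth of the memory.** A memory supported on $\mathcal N\le L$ has a marginal $\tau$ with $\operatorname{tr}\tau\chi\ge1-\lambda$. By (C1), the next test passes with probability at least

$$F-\sqrt\lambda-1/M\ge g/2.$$

Put $y_t=\langle e^{M_0-M}\rangle_t$. Separating the cases in which the size cap does and does not permit growth gives

$$y_{t+1}\le(1-\beta g/4)\,y_t+e^{1-\beta t}.$$

Hence $y_t\lesssim e^{-2\alpha t}$, where $\alpha=\beta g/16$. Put $m_t=M_0+1+\beta t$, so that $M+1\le m_t$ always. Markov's inequality gives

$$\langle\mathbf 1[M\le M_0+\alpha t]\rangle_t\lesssim e^{-\alpha t},\qquad\text{and hence}\qquad\langle M^{-2}\rangle_t\lesssim m_t^{-2}.\tag{E3}$$

**Error per copy.** Put $u_t=\langle W/M\rangle_t$. The size $M$ never decreases and $g/4\ge4\beta$, so Lemma 2 gives

$$u_{t+1}\le(1-4\beta/m_t)\,u_t+\delta\langle M^{-2}\rangle_t .$$

Since $m_{t+1}^4(1-4\beta/m_t)\le m_t^4$, equation (E3) yields

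$$m_{t+1}^4u_{t+1}-m_t^4u_t\lesssim\delta m_t^2.$$

Summing over $t$ and using $u_0\le\delta N$,

$$u_T\lesssim\frac{m_0^4}{m_T^4}\,\delta N+\frac{\delta T}{m_T^2}\lesssim\frac\delta N .$$

**Output.** The projector $1-\chi^{\otimes k}$ is bounded by the number of excitations in the $k$ output copies. By permutation symmetry, the branches with $M\ge k$ contribute at most

$$k\langle\mathcal N/M\rangle_T\le ku_T/\lambda\lesssim k\delta/N.$$

For $K$ large enough, $k\le\alpha T$. By (E3), the branches with $M<k$ contribute $\lesssim k\delta e^{-\alpha T}\lesssim k\delta/N$. ∎

## Appendix F: Proof of Theorem 3

We use a two-point form of Marvian's argument [16]. It suffices to treat one qubit, with all other sites fixed.

Put $q=\delta/N$, and choose pure states with $\operatorname{tr}\chi\chi'=1-q$. Let $\sigma=(1-\delta)\chi+\delta(1-\chi)$, and define $\sigma'$ from $\chi'$ in the same way. Then

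$$\operatorname{tr}\sigma'^2\sigma^{-1}=1-q+q\Big[\frac{(1-\delta)^2}\delta+\frac{\delta^2}{1-\delta}\Big]\le1+\frac1N .$$

Suppose that both outputs have infidelity at most $\eta$. Let $u=|\chi'\rangle^{\otimes k}$, and let $v$ be its normalized component orthogonal to $|\chi\rangle^{\otimes k}$. Then

$$|\langle u|v\rangle|^2=1-(1-q)^k\ge kq/2.$$

Put $Y=\Lambda^*(|v\rangle\langle u|)$. The Kadison–Schwarz inequality gives $YY^\dagger\le\Lambda^*(|v\rangle\langle v|)$. By Cauchy–Schwarz,

$$|\operatorname{tr}\sigma'^{\otimes N}Y|^2\le(\operatorname{tr}\sigma'^2\sigma^{-1})^N\operatorname{tr}[\sigma^{\otimes N}YY^\dagger]\le e\eta .$$

The state $\Lambda(\sigma'^{\otimes N})$ is within $2\sqrt\eta$ of $|u\rangle\langle u|$ in trace norm, so

$$|\operatorname{tr}\sigma'^{\otimes N}Y|\ge|\langle u|v\rangle|-2\sqrt\eta.$$

Hence $\sqrt{kq/2}\le4\sqrt\eta$, which is $\eta\ge k\delta/(32N)$. ∎
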